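\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\px}[2]{\langle #1,#2\rangle_{\times}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\BB}{\mathbb B}
\newcommand{\PP}{\mathbb P}
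\newcommand{\bP}{\mathbf P}
\newcommand{\bR}{\mathbf R}
\newcommand{\bM}{\mathbf M}
\newcommand{\Einc}{E^{\mathrm{inc}}}

\title{Frequency-uniform operator preconditioning of a stabilized Costabel FEM-BEM coupling for the time-harmonic Maxwell transmission problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper stabilizes the Costabel FEM-BEM coupling for the time-harmonic Maxwell transmission problem and preconditions it uniformly in both the mesh size and the frequency. The stabilization is an imaginary least-squares penalty on the finite element residual. It is consistent and needs no further unknowns or boundary integral operators. The preconditioner is block diagonal, and both blocks come from one preconditioner for a positive definite edge element matrix. For any $\kappa_\#>0$, we prove that the preconditioned matrix has a bounded condition number, that GMRES converges at a fixed linear rate, and that the discrete solution is quasi-optimal. The constants are independent of the wave number $\kappa\in(0,\kappa_\#]$ and of the sufficiently fine, shape-regular mesh. The scatterer is a Lipschitz polyhedron of any genus. The earlier condition number bound of Nguyen, Le and Cools requires a fixed frequency outside two resonance sets, quasi-uniform meshes, and exact interior solves.
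\end{abstract}

\section{Introduction}\label{sec:intro}

Let a penetrable body occupy a bounded Lipschitz polyhedron $\Omega\subset\R^3$, with boundary $\Gamma$ and connected exterior $\Omega_0:=\R^3\setminus\overline\Omega$. We choose units in which the exterior permeability and permittivity equal one, so that the angular frequency is the wave number $\kappa>0$. The material is described by complex matrix fields $\mu^{-1},\varepsilon\in L^\infty(\Omega)^{3\times3}$ that do not depend on $\kappa$. For some $c_0>0$, all $\theta\in\C^3$, and almost everywhere in $\Omega$, they satisfy
\begin{equation}\label{eq:coef}
\re\theta^*\mu^{-1}\theta\ge c_0|\theta|^2,\qquad \re\theta^*\varepsilon\theta\ge c_0|\theta|^2,\qquad \im\theta^*\mu^{-1}\theta\le0\le\im\theta^*\varepsilon\theta .
\end{equation}
Given an incident field $\Einc$ that solves the exterior equation near $\Gamma$, the total field in $\Omega$ and the scattered field in $\Omega_0$, both written $E$, obey
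\begin{equation}\label{eq:scat}
\left\{\begin{aligned}
&\curl\mu^{-1}\curl E-\kappa^2\varepsilon E=0\ \text{ in }\Omega,\qquad \curl\curl E-\kappa^2E=0\ \text{ in }\Omega_0,\\
&\gamma_D^{\rm s}E-\gamma_D^0E=\gamma_D^0\Einc,\qquad \gamma_N^{\rm s}E-\gamma_N^0E=\gamma_N^0\Einc\ \text{ on }\Gamma,\\
&\curl E\times x/|x|-i\kappa E=o(|x|^{-1})\ \text{ as }|x|\to\infty .
\end{aligned}\right.
\end{equation}
The interior and exterior trace operators are defined in Section~\ref{sec:prelim}.

The symmetric, or Costabel, FEM-BEM coupling for \eqref{eq:scat} was analyzed on Lipschitz interfaces by Hiptmair \cite{H03}. It loses uniqueness when $\kappa^2$ is a Dirichlet eigenvalue of $\curl\curl$ in $\Omega$, although the scattering problem remains well posed; Schulz and Hiptmair \cite{SH} characterized the kernel. In acoustics, these spurious resonances are known to persist in substructured versions of the coupling \cite{BBMC}. Hiptmair and Meury \cite{HM08} removed them for Maxwell's equations by a transformation of the traces that involves a regularizing operator. A second degeneration occurs as $\kappa\to0$, and it depends on the topology of $\Omega$. For homogeneous scatterers, low-frequency stable boundary integral formulations are available \cite{BMCA,GSMA,GHV}.

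Optimal preconditioners for FEM-BEM couplings are well understood for Laplace-type problems; see \cite{FFPS} and its references. For Maxwell's equations, the closest result to ours is due to Nguyen, Le and Cools \cite[Thm.~4.1]{NLC}. They eliminate the interior unknowns exactly and apply a Calder\'on-type preconditioner built on the Buffa--Christiansen space \cite{BC}. Using operator preconditioning \cite{H06}, they bound the spectral condition number on fine quasi-uniform meshes. The frequency is fixed, and it must avoid the Dirichlet resonances of $\Omega$ for both the exterior and the interior coefficients. They propose the removal of this assumption as future work, and they note that their bound gives no estimate for GMRES. The same authors subsequently proved mesh-independent GMRES estimates for injective weakly $T$-coercive operators, with applications to the Maxwell source problem and the electric field integral equation at a fixed frequency \cite{NCL}.

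In this work, we add a consistent penalty to the Costabel coupling and construct a preconditioner for it. Our main result, Theorem~\ref{thm:main}, goes beyond \cite[Thm.~4.1]{NLC} in four respects.
\begin{enumerate}
\item No resonance is excluded. We assume only that \eqref{eq:scat} has at most one solution, which is true at every frequency for the media of \cite{NLC}.
\item The constants and the mesh threshold are uniform in $\kappa\in(0,\kappa_\#]$, for any fixed $\kappa_\#$ and any genus of $\Gamma$. They deteriorate neither near a resonance nor in the static limit.
\item GMRES, with or without restarts, halves the residual in a bounded number of steps.
\item The meshes need only be shape regular, and neither interior Maxwell solves nor a dual mesh are used. The preconditioner can be assembled from scalar Poisson-type preconditioners.
\end{enumerate}
Theorem~\ref{thm:reduced} gives the corresponding all-frequency result for a system posed, as in \cite{NLC}, on a product of trace spaces. The main technical step is a discrete stability estimate that survives the limit $\kappa\to0$. It is obtained by measuring the boundary unknown in a frequency-weighted \emph{interior} trace norm.

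Several of our tools have a history. Imaginary coupling terms as a cure for resonances go back to combined field equations \cite{BM}, and least squares in a discrete negative norm to \cite{BLP}. Splitting a field and reversing the sign of one component is the method of \cite{H03,BH}. Rescaling the components by powers of the frequency is standard in low-frequency integral equations \cite{BMCA}. The use of volume decompositions to precondition boundary edge elements appears in \cite{HMao}, and our concrete preconditioner is that of Hiptmair and Xu \cite{HX}. GMRES bounds that allow the origin in the field of values were obtained through spectral sets in \cite{CG,ChG}; we use an elementary substitute.

Section~\ref{sec:prelim} sets up the spaces and the layer potentials. Section~\ref{sec:form} rewrites the coupling in a form that is regular at $\kappa=0$ and proves the discrete stability estimate. Section~\ref{sec:prec} introduces the penalty and the preconditioner and proves the main results. Section~\ref{sec:concl} concludes.

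\section{Preliminaries}\label{sec:prelim}

We fix $\kappa_\#>0$ and consider $\kappa\in(0,\kappa_\#]$. Generic constants $C$ depend only on $\Omega,\mu,\varepsilon$ and $\kappa_\#$, and later on the shape regularity of the mesh and the constant in Assumption~\ref{as:P}. They never depend on $\kappa$ or on the mesh size.

Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)^3$, and set
\[
X:=H(\curl,\Omega),\quad X_0:=H_0(\curl,\Omega),\quad N:=\{w\in X\mid\curl w=0\},\quad Y:=H^{-1/2}_\times(\dv_\Gamma,\Gamma).
\]
Let $n$ be the outward normal. The Dirichlet traces $\gamma:=\gamma_D^{\rm s}$ and $\gamma_D^0$ are $w\times n$, taken from $\Omega$ and $\Omega_0$ respectively. The Neumann traces are $\gamma_N^{\rm s}w:=\gamma(\mu^{-1}\curl w)$ and $\gamma_N^0w:=\gamma_D^0\curl w$. The expression $\px\zeta\eta:=\int_\Gamma(\zeta\times n)\cdot\eta\,ds$ extends to a bounded, antisymmetric, nondegenerate bilinear form on $Y$. We use the following facts from \cite{BCS,BH} and \cite{Weber,ABDG}.

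\begin{theorem}\label{thm:facts}
\begin{enumerate}
\item[(i)] The trace $\gamma:X\to Y$ is bounded and onto, its kernel is $X_0$, and
\begin{equation}\label{eq:green}
\px{\gamma z}{\gamma\overline w}=(z,\curl w)-(\curl z,w)\qquad\forall z,w\in X .
\end{equation}
\item[(ii)] Let $N^\perp$ be the $L^2$-orthogonal complement of $N$. Then $X\cap N^\perp$ embeds compactly in $L^2(\Omega)^3$, and $\|w\|\le C\|\curl w\|$ on this space. For every $w\in X_0$ there is $w_0\in X_0$ with $\curl w_0=\curl w$ and $\|w_0\|\le C\|\curl w\|$.
\end{enumerate}
\end{theorem}

Let $\|\cdot\|_{-1}$ be the norm of $H^{-1}(\R^3)$, and let $H^{-1}_c$ be the space of scalar or vector elements of $H^{-1}(\R^3)$ supported in $\overline\Omega$. We identify $\zeta\in Y$ with the distribution $\psi\mapsto\px{\zeta}{\gamma\psi}$, which is $\psi\mapsto\int_\Gamma\zeta\cdot\psi\,ds$ for integrable $\zeta$. Its divergence is $\dv_\Gamma\zeta$, and the usual graph norm of $Y$ is equivalent to
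\[
\|\zeta\|_Y^2:=\|\zeta\|_{-1}^2+\|\dv\zeta\|_{-1}^2 .
\]
With a tilde denoting extension by zero, \eqref{eq:green} states that
\begin{equation}\label{eq:dist}
\gamma w=\curl\widetilde w-(\curl w)^{\sim},\qquad \dv\gamma w=-\dv(\curl w)^{\sim}\qquad\forall w\in X .
\end{equation}

The frequency-weighted norms are
\[
\|w\|_\kappa^2:=\|\curl w\|^2+\kappa^2\|w\|^2,\qquad \|\zeta\|_{\kappa,\Gamma}:=\min\{\|w\|_\kappa\mid w\in X,\ \gamma w=\zeta\}.
\]
They satisfy
\begin{gather}
\|\dv\zeta\|_{-1}+\kappa\|\zeta\|_{-1}\le C\|\zeta\|_{\kappa,\Gamma}\le C\|\zeta\|_Y\qquad\forall\zeta\in Y,\label{eq:w1}\\
\|\zeta\|_{\kappa,\Gamma}\le C\kappa\|\zeta\|_Y\qquad\forall\zeta\in\gamma N.\label{eq:w2}
\end{gather}
Indeed, \eqref{eq:w1} follows from \eqref{eq:dist} and Theorem~\ref{thm:facts}(i). For \eqref{eq:w2}, take $w$ with $\gamma w=\zeta$ and $\|w\|_X\le C\|\zeta\|_Y$. Since $w\in N+X_0$, Theorem~\ref{thm:facts}(ii) gives $w_0\in X_0$ with $w-w_0\in N$ and $\|w_0\|\le C\|\curl w\|$. The field $w-w_0$ has trace $\zeta$, and $\|w-w_0\|_\kappa=\kappa\|w-w_0\|\le C\kappa\|\zeta\|_Y$.

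Next, let $G_\kappa(x):=e^{i\kappa|x|}/(4\pi|x|)$. The Maxwell layer potentials are
\[
\mathrm{SL}_\kappa\zeta:=G_\kappa*\zeta+\kappa^{-2}\nabla G_\kappa*\dv\zeta,\qquad \mathrm{DL}_\kappa\zeta:=\curl G_\kappa*\zeta .
\]
They are radiating solutions of the constant-coefficient equation off $\Gamma$, where $\curl\mathrm{SL}_\kappa=\mathrm{DL}_\kappa$ and $\curl\mathrm{DL}_\kappa=\kappa^2\mathrm{SL}_\kappa$. Their traces define bounded operators $V_\kappa$ and $K_\kappa$ on $Y$ by
\begin{equation}\label{eq:jumps}
\gamma\,\mathrm{SL}_\kappa=\gamma_D^0\mathrm{SL}_\kappa=V_\kappa,\qquad \gamma\,\mathrm{DL}_\kappa=K_\kappa+\tfrac12,\qquad\gamma_D^0\mathrm{DL}_\kappa=K_\kappa-\tfrac12 ;
\end{equation}
see \cite{BH}. The relations for $\mathrm{DL}_\kappa$ also hold at $\kappa=0$. For $f,g\in H^{-1}_c$, put $s_\kappa(f,g):=\langle G_\kappa*f,\overline g\rangle$, with the pairing of distributions. By the Fourier transform, $s_0$ is Hermitian and
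\begin{equation}\label{eq:s0}
\|f\|_{-1}^2\le s_0(f,f)\le C\|f\|_{-1}^2 .
\end{equation}
Moreover, \eqref{eq:green} and \eqref{eq:dist} give
\begin{equation}\label{eq:V}
\kappa^2\px{V_\kappa\zeta}{\overline\eta}=s_\kappa(\dv\zeta,\dv\eta)-\kappa^2s_\kappa(\zeta,\eta).
\end{equation}

\begin{lemma}\label{lem:g}
Write $G_\kappa=G_0+i\kappa/(4\pi)+\kappa^2g_\kappa$, and let $D\supset\overline\Omega$ be an open ball. The operator $f\mapsto g_\kappa*f$ is bounded from $H^{-1}_c$ to $H^3(D)$. It is norm continuous in $\kappa$ and extends continuously to $\kappa=0$. In particular, the form $s_\kappa-s_0$ is compact and norm continuous in $\kappa\in[0,\kappa_\#]$.
\end{lemma}

\begin{proof}
With $r=|x|$, we have $g_\kappa=r\,\alpha(\kappa^2r^2)+i\kappa r^2\beta(\kappa^2r^2)$ for entire functions $\alpha$ and $\beta$. Take $\chi\in C_c^\infty(\R^3)$ equal to one on $D-\overline\Omega$. Since $\Delta^2r=-8\pi\delta_0$, the Fourier transform of $r$ times a test function is $O((1+|\xi|)^{-4})$, with a bound that is a continuous seminorm of the test function. Hence $(1+|\xi|)^4\widehat{\chi g_\kappa}$ depends continuously on $\kappa\in[0,\kappa_\#]$ in $L^\infty(\R^3)$. This proves the first assertions. The last follows from the compact embedding $H^3(D)\subset H^1(D)$.
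\end{proof}

\section{Problem reformulation and discretization}\label{sec:form}

We first isolate the dependence of the Costabel form on $\kappa$ and identify the equation that removes its kernel. We then prove a uniform discrete estimate.

\subsection{Problem reformulation}

Let $U:=X\times Y$. We write its elements as $u=(E,\lambda)$ and $v=(W,\varphi)$, abbreviate $\tau:=\gamma E$ and $\xi:=\gamma W$, and set
\[
\tn u_\kappa^2:=\|E\|_\kappa^2+\|\lambda\|_{\kappa,\Gamma}^2,\qquad a_\kappa(E,W):=(\mu^{-1}\curl E,\curl W)-\kappa^2(\varepsilon E,W).
\]
We use the scaled Neumann trace $\lambda=\kappa^{-1}\gamma_N^0E$ as the second unknown and multiply the second equation by $\kappa$. The Costabel coupling \cite[Sect.~6]{H03}, \cite[Eq.~(5)]{NLC} is then
\begin{equation}\label{eq:costabel}
\cB_\kappa(u,v)=\ell(v)\qquad\forall v\in U,
\end{equation}
where
\begin{align*}
\cB_\kappa(u,v)&:=a_\kappa(E,W)+\kappa^2\px{V_\kappa\tau}{\overline\xi}+\kappa\px{(K_\kappa-\tfrac12)\lambda}{\overline\xi}+\kappa\px{(K_\kappa+\tfrac12)\tau}{\overline\varphi}+\kappa^2\px{V_\kappa\lambda}{\overline\varphi},\\
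\ell(v)&:=\px{\kappa^2V_\kappa\gamma_D^0\Einc+\gamma_N^0\Einc}{\overline\xi}+\kappa\px{(K_\kappa+\tfrac12)\gamma_D^0\Einc}{\overline\varphi}.
\end{align*}
If $E$ solves \eqref{eq:scat}, then $u=(E|_\Omega,\kappa^{-1}\gamma_N^0E)$ solves \eqref{eq:costabel}. By \eqref{eq:green} and the second transmission condition, it also satisfies the local equation
\begin{equation}\label{eq:res}
\cR_\kappa(u,W):=a_\kappa(E,W)-\kappa\px\lambda{\overline\xi}=\px{\gamma_N^0\Einc}{\overline\xi}\qquad\forall W\in X .
\end{equation}
It is the residual of \eqref{eq:res} that we shall penalize.

\begin{assumption}\label{as:U}
For every $\kappa\in(0,\kappa_\#]$, Problem \eqref{eq:scat} with $\Einc=0$ has only the zero solution.
\end{assumption}

This assumption concerns the physical problem and is not a resonance condition. By unique continuation, it holds for every $\kappa_\#$ for the real, isotropic, piecewise Lipschitz media of \cite{NLC}; see \cite{HL} and \cite[Thm.~1.1]{H03}. We denote by $\Sigma$ the set of $\kappa>0$ for which $\curl\curl w=\kappa^2w$ has a nonzero solution $w\in X_0$. This set has no accumulation point in $[0,\infty)$.

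The static double layer operator can be expressed through volume potentials. For $z\in L^2(\Omega)^3$, let $T_1z$ and $T_2z$ be the restrictions to $\Omega$ of $\nabla\dv G_0*\widetilde z$ and $\curl G_0*\widetilde z$. Both operators are bounded and self-adjoint on $L^2(\Omega)^3$, and $T_2$ is compact. For $z\in X$, \eqref{eq:dist} and $\curl\curl=\nabla\dv-\Delta$ yield
\[
\mathrm{DL}_0\gamma z=z+T_1z-T_2\curl z,\qquad \curl\mathrm{DL}_0\gamma z=-T_1\curl z\qquad\text{in }\Omega .
\]
By \eqref{eq:green}, the form $k(\zeta,\eta):=\px{(K_0+\frac12)\zeta}{\overline\eta}$ therefore satisfies
\begin{equation}\label{eq:k}
k(\gamma z,\gamma w)=(z+T_1z,\curl w)+(T_1\curl z,w)-(T_2\curl z,\curl w).
\end{equation}
Subtracting \eqref{eq:green} from \eqref{eq:k} shows that $\px{(K_0-\frac12)\zeta}{\overline\eta}=\overline{k(\eta,\zeta)}$. Combining this with \eqref{eq:V} and $K_\kappa-K_0=\kappa^2\gamma\curl(g_\kappa*\cdot)$, we obtain
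\begin{equation}\label{eq:split}
\cB_\kappa=p_\kappa-\kappa^2m_\kappa+\kappa c+\kappa^3d_\kappa,
\end{equation}
where
\begin{align*}
p_\kappa(u,v)&:=(\mu^{-1}\curl E,\curl W)+s_\kappa(\dv\tau,\dv\xi)+s_\kappa(\dv\lambda,\dv\varphi),\\
m_\kappa(u,v)&:=(\varepsilon E,W)+s_\kappa(\tau,\xi)+s_\kappa(\lambda,\varphi),\\
c(u,v)&:=k(\tau,\varphi)+\overline{k(\xi,\lambda)},\\
d_\kappa(u,v)&:=-\langle\curl g_\kappa*\tau,\overline\varphi\rangle-\langle\curl g_\kappa*\lambda,\overline\xi\rangle .
\end{align*}
The form $c$ is Hermitian. By Lemma~\ref{lem:g}, these forms are bounded on $U\times U$ and norm continuous in $\kappa\in[0,\kappa_\#]$, and $p_\kappa-p_0$, $m_\kappa-m_0$ and $d_\kappa$ are compact.

\begin{lemma}\label{lem:cont}
For all $\kappa\in(0,\kappa_\#]$ and $u,v\in U$,
\[
|\cB_\kappa(u,v)|\le C\tn u_\kappa\tn v_\kappa,\qquad|\cR_\kappa(u,W)|\le C\tn u_\kappa\|W\|_\kappa,\qquad\im\cB_\kappa(u,u)\le0 .
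\]
\end{lemma}

\begin{proof}
The forms $p_\kappa$, $\kappa^2m_\kappa$ and $\kappa^3d_\kappa$ are bounded as claimed by \eqref{eq:w1} and Lemma~\ref{lem:g}. From \eqref{eq:k} and \eqref{eq:green}, we have
\[
\kappa|k(\gamma z,\gamma w)|+\kappa|\px{\gamma z}{\gamma\overline w}|\le C\|z\|_\kappa\|w\|_\kappa .
\]
Minimizing over the extensions $z$ and $w$ completes the proof of the first two estimates.

For the third, \eqref{eq:coef} gives $\im a_\kappa(E,E)\le0$. For a real even kernel $g$, the forms $\langle g*f_1,\overline{f_2}\rangle$ and $\langle\curl g*f_1,\overline{f_2}\rangle$ are Hermitian. Hence only the imaginary part of $G_\kappa$ contributes to the imaginary part of the boundary terms in \eqref{eq:split}. It equals
\[
\im G_\kappa(x)=\frac{\kappa}{16\pi^2}\int_{S^2}e^{i\kappa\theta\cdot x}\,d\theta .
\]
Let $\widehat\zeta(\theta):=\langle\zeta,e^{-i\kappa\theta\cdot y}\rangle$, so that $\widehat{\dv\zeta}=i\kappa\theta\cdot\widehat\zeta$. Let $\widehat\lambda_T$ be the component of $\widehat\lambda$ orthogonal to $\theta$. Then the imaginary part of the boundary terms is
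\[
-\frac{\kappa^3}{16\pi^2}\int_{S^2}\Big(|\theta\times\widehat\tau|^2+|\widehat\lambda_T|^2+2\re\big(i(\theta\times\widehat\tau)\cdot\overline{\widehat\lambda_T}\big)\Big)d\theta
=-\frac{\kappa^3}{16\pi^2}\int_{S^2}\big|i\theta\times\widehat\tau+\widehat\lambda_T\big|^2d\theta\le0 .\qedhere
\]
\end{proof}

The argument for the next lemma is that of \cite[Lem.~6.1]{H03} and \cite{SH}.

\begin{lemma}\label{lem:ker}
Let Assumption~\ref{as:U} hold, and let $\cB_\kappa(u,\cdot)=0$ on $U$. If $\kappa\notin\Sigma$, or if $\cR_\kappa(u,\cdot)=0$ on $X$, then $u=0$.
\end{lemma}

\begin{proof}
Put $F:=-\mathrm{DL}_\kappa\tau-\kappa\,\mathrm{SL}_\kappa\lambda$. Testing with $(0,\varphi)$ gives $\gamma F=0$, so $\gamma_D^0F=\tau$ by \eqref{eq:jumps}. Testing with $(W,0)$ gives $a_\kappa(E,W)=\px{\gamma_N^0F}{\gamma\overline W}$ for all $W\in X$. Thus $E$ in $\Omega$ and $F$ in $\Omega_0$ solve the homogeneous problem \eqref{eq:scat}, and both vanish.

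If $\cR_\kappa(u,\cdot)=0$, then $\px\lambda{\gamma\overline W}=0$ for all $W$, so $\lambda=0$. If $\kappa\notin\Sigma$, then $\gamma F=0$ implies $F=0$ in $\Omega$, and $\kappa\lambda=\gamma_D^0\curl F-\gamma\curl F=0$.
\end{proof}

\subsection{Finite element discretization}

We consider conforming tetrahedral meshes of $\Omega$ with a common shape-regularity bound, and write $h$ for the largest element diameter. Let $S_h$, $X_h$ and $\mathrm{RT}_h$ be the lowest-order Lagrange, N\'ed\'elec and Raviart--Thomas spaces. Let $\mathrm{RT}_{h,0}$ be the subspace of $\mathrm{RT}_h$ with zero normal trace, and set
\[
X_{h,0}:=X_h\cap X_0,\qquad N_h:=X_h\cap N,\qquad Y_h:=\gamma X_h,\qquad U_h:=X_h\times Y_h .
\]
By \cite{CW} and \cite[Sect.~6]{EG}, there are uniformly $L^2$-bounded projections $\Pi^c,\Pi^d,\Pi_0^c,\Pi_0^d$ of $L^2(\Omega)^3$ onto $X_h$, $\mathrm{RT}_h$, $X_{h,0}$, $\mathrm{RT}_{h,0}$ such that
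\[
\Pi^c\nabla H^1(\Omega)\subset\nabla S_h,\qquad\curl\Pi^c=\Pi^d\curl\ \text{ on }X,\qquad\curl\Pi_0^c=\Pi_0^d\curl\ \text{ on }X_0 .
\]
They converge strongly to the identity in $L^2$ as $h\to0$. In particular, $\Pi^cN\subset N_h$. Also, $\Pi^cw\to w$ in $X$ for $w\in X$, and $\Pi^c_0w\to w$ in $X$ for $w\in X_0$.

For $\zeta_h\in Y_h$, let $\cE_h\zeta_h$ be the element of $X_h$ with trace $\zeta_h$ and least norm $\|\cdot\|_\kappa$. The following is a frequency-weighted version of the discrete extension theorem of \cite{AGS}.

\begin{lemma}\label{lem:lift}
For all $\zeta_h\in Y_h$, we have $\|\zeta_h\|_{\kappa,\Gamma}\le\|\cE_h\zeta_h\|_\kappa\le C\|\zeta_h\|_{\kappa,\Gamma}$.
\end{lemma}

\begin{proof}
Only the second inequality needs proof. Let $w\in X$ have trace $\zeta_h$. Let $z_h\in X_h$ have trace $\zeta_h$ and zero interior degrees of freedom. Let $\sigma_h\in\mathrm{RT}_h$ have normal trace $q:=\curl z_h\cdot n$ and zero interior degrees of freedom. By scaling,
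\[
\|z_h\|^2\le C\sum_Fh_F\|\zeta_h\|^2_{L^2(F)},\qquad\|\sigma_h\|^2\le C\sum_Fh_F\|q\|_{L^2(F)}^2,
\]
where $F$ runs over the boundary faces and $h_F$ is the diameter of $F$.

Let $T$ be the tetrahedron containing $F$, and let $b_F$ be the cubic face bubble supported in $T$. Extend $\zeta_h|_F$ and $q|_F$ to $T$, constantly in the normal direction. By \eqref{eq:green} and $w-z_h\in X_0$,
\[
\int_Fb_F|\zeta_h|^2\,ds=(w,\curl(b_F\zeta_h))-(\curl w,b_F\zeta_h),\qquad\int_Fb_F|q|^2\,ds=(\curl w,\nabla(b_Fq)).
\]
Inverse estimates then give
\[
h_F\|\zeta_h\|^2_{L^2(F)}\le C\big(\|w\|_{L^2(T)}^2+h_F^2\|\curl w\|^2_{L^2(T)}\big),\qquad h_F\|q\|_{L^2(F)}^2\le C\|\curl w\|_{L^2(T)}^2 .
\]
Hence $\|z_h\|\le C\|w\|_X$ and $\|\sigma_h\|\le C\|\curl w\|$.

The field $w_h:=z_h+\Pi_0^c(w-z_h)$ has trace $\zeta_h$ and satisfies $\|w_h\|\le C\|w\|_X$. Since $\curl z_h-\sigma_h\in\mathrm{RT}_{h,0}$, we also have
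\[
\curl w_h=\Pi_0^d\curl w+(I-\Pi_0^d)\curl z_h=\Pi_0^d\curl w+(I-\Pi_0^d)\sigma_h .
\]
Thus $\|\curl w_h\|\le C\|\curl w\|$, and therefore $\|w_h\|_\kappa\le C\|w\|_\kappa$.
\end{proof}

We also need the classical discrete compactness property \cite[Sect.~4]{H02}, whose short proof we include.

\begin{lemma}\label{lem:dc}
If $w_h\in X_h$ is $L^2$-orthogonal to $N_h$, then $\|w_h\|\le C\|\curl w_h\|$. Every sequence of such fields with $h\to0$ and bounded curls has a subsequence that converges in $L^2$ to an element of $N^\perp$.
\end{lemma}

\begin{proof}
Let $w$ be the $L^2$-projection of $w_h$ onto $N^\perp$. Then $\curl w=\curl w_h$ and $w_h-\Pi^cw=\Pi^c(w_h-w)\in N_h$. As $w_h-w$ is orthogonal to $N_h$, we get $\|w_h-w\|\le\|\Pi^cw-w\|$. Both claims now follow from Theorem~\ref{thm:facts}(ii), because $\Pi^c$ is uniformly bounded and tends to the identity uniformly on compact subsets of $L^2$.
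\end{proof}

In the next theorem, the dual norms on $U_h'$ and $X_h'$ are those induced by $\tn\cdot_\kappa$ and $\|\cdot\|_\kappa$.

\begin{theorem}\label{thm:stab}
Under Assumption~\ref{as:U}, there are $h_\#>0$ and $C>0$ such that, for all $\kappa\in(0,\kappa_\#]$, $h<h_\#$ and $u_h\in U_h$,
\begin{equation}\label{eq:stab}
\tn{u_h}_\kappa\le C\big(\|\cB_\kappa(u_h,\cdot)\|_{U_h'}+\|\cR_\kappa(u_h,\cdot)\|_{X_h'}\big).
\end{equation}
For every $\delta>0$, the last term can be omitted when $\dist(\kappa,\Sigma)\ge\delta$, with $h_\#$ and $C$ then depending also on $\delta$.
\end{theorem}

\begin{proof}
Suppose that one of the two assertions is false. Then there are $h_j\to0$, $\kappa_j\to\kappa_*\in[0,\kappa_\#]$ and $u_j=(E_j,\lambda_j)\in U_{h_j}$ with
\[
\tn{u_j}_{\kappa_j}=1,\qquad\|\cB_{\kappa_j}(u_j,\cdot)\|_{U_{h_j}'}\to0 .
\]
In addition, either $\|\cR_{\kappa_j}(u_j,\cdot)\|_{X_{h_j}'}\to0$ or $\kappa_*\notin\Sigma$.

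\emph{Step 1: rescaled splitting.} Put $H_j:=\cE_{h_j}\lambda_j$, so that $\|H_j\|_{\kappa_j}\le C$ by Lemma~\ref{lem:lift}. Decompose
\[
E_j=E_j^++\kappa_j^{-1}E_j^-,\qquad H_j=H_j^++\kappa_j^{-1}H_j^-,
\]
where $E_j^-,H_j^-\in N_{h_j}$ and $E_j^+,H_j^+$ are $L^2$-orthogonal to $N_{h_j}$. Orthogonality and Lemma~\ref{lem:dc} show that the four sequences are bounded in $X$. After passing to a subsequence, they converge weakly in $X$ to $E^\pm$ and $H^\pm$, with $E^-,H^-\in N$ and $E^+,H^+\in N^\perp$. The sequences $E_j^+$ and $H_j^+$ converge strongly in $L^2$.

By minimality, $H_j$ is orthogonal to $X_{h_j,0}$ in the inner product of $\|\cdot\|_{\kappa_j}$. Testing with $\Pi_0^cw$ and passing to the limit gives
\begin{equation}\label{eq:min}
(\curl H^+,\curl w)+\kappa_*(\kappa_*H^++H^-,w)=0\qquad\forall w\in X_0 .
\end{equation}
Set $\lambda_j^\pm:=\gamma H_j^\pm$, $u_j^\pm:=(E_j^\pm,\lambda_j^\pm)$ and $u^\pm:=(E^\pm,\gamma H^\pm)$.

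\emph{Step 2: the limit equation.} Let $U^-:=N\times\gamma N$. By \eqref{eq:dist}, $p_\kappa$ vanishes when either argument lies in $U^-$. By \eqref{eq:k}, $c$ vanishes on $U^-\times U^-$. For $y^+,v^+\in U$ and $y^-,v^-\in U^-$, \eqref{eq:split} therefore shows that $\cB_\kappa(y^++\kappa^{-1}y^-,v^++\kappa^{-1}v^-)$ equals
\begin{equation}\label{eq:b}
\begin{aligned}
b_\kappa(y^+,y^-;v^+,v^-):={}&p_\kappa(y^+,v^+)+\kappa c(y^+,v^+)+c(y^-,v^+)+c(y^+,v^-)\\
&-(m_\kappa-\kappa d_\kappa)(\kappa y^++y^-,\kappa v^++v^-).
\end{aligned}
\end{equation}
The right-hand side is defined and norm continuous for $\kappa\in[0,\kappa_\#]$.

Given $v^+\in U$ and $v^-\in U^-$, write $v^\pm=(W^\pm,\gamma Z^\pm)$ with $W^-,Z^-\in N$. Put $v_j^\pm:=(\Pi^cW^\pm,\gamma\Pi^cZ^\pm)$. Then $v_j^\pm\to v^\pm$ in $U$ and $v_j^-\in U^-$. Moreover, $v_j^++\kappa_j^{-1}v_j^-$ lies in $U_{h_j}$ and is bounded in $\tn\cdot_{\kappa_j}$. Testing with it yields
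\begin{equation}\label{eq:lim}
b_{\kappa_*}(u^+,u^-;v^+,v^-)=0\qquad\forall v^+\in U,\ v^-\in U^- .
\end{equation}

\emph{Step 3: the limits vanish.} We claim that
\begin{equation}\label{eq:zero}
E^+=H^+=0,\qquad u^-=0 .
\end{equation}

First let $\kappa_*>0$. Then $u_j$ converges weakly to $u:=u^++\kappa_*^{-1}u^-$, and \eqref{eq:lim} gives $\cB_{\kappa_*}(u,\cdot)=0$. Either $\kappa_*\notin\Sigma$, or testing $\cR_{\kappa_j}(u_j,\cdot)$ with $\Pi^cW$ shows that $\cR_{\kappa_*}(u,\cdot)=0$. In both cases $u=0$ by Lemma~\ref{lem:ker}. Hence $H:=H^++\kappa_*^{-1}H^-$ lies in $X_0$, and \eqref{eq:min} with $w=H$ gives $H=0$. Since $N\cap N^\perp=\{0\}$, all four limits vanish.

Now let $\kappa_*=0$. Take $(v^+,v^-)=(u^+,-u^-)$ in \eqref{eq:lim}. As $c$ is Hermitian, the real part is
\[
\re p_0(u^+,u^+)+\re m_0(u^-,u^-)=0 .
\]
By \eqref{eq:coef} and \eqref{eq:s0}, it follows that $u^-=0$, $\dv\gamma H^+=0$ and $\curl E^+=0$. The last identity gives $E^+=0$. By \eqref{eq:dist}, the second gives $T_1\curl H^+=0$.

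It remains to treat $H^+$, which is not yet determined when $\Gamma$ has positive genus. Equation \eqref{eq:min} now says that $W:=\curl H^+$ belongs to $N$. We may thus take $v^+=0$ and $v^-=(W,0)$ in \eqref{eq:lim}. Using \eqref{eq:k} and the self-adjointness of $T_1$, we find
\[
0=k(\gamma W,\gamma H^+)=(W,\curl H^+)+(W,T_1\curl H^+)=\|\curl H^+\|^2 .
\]
Hence $H^+\in N\cap N^\perp=\{0\}$, and \eqref{eq:zero} is proved.

\emph{Step 4: strong convergence.} By \eqref{eq:zero}, $u_j^\pm$ tends weakly to zero in $U$, and $E_j^+,H_j^+\to0$ in $L^2$. Extension by zero is compact from $L^2(\Omega)$ to $H^{-1}(\R^3)$, so \eqref{eq:dist} gives
\begin{equation}\label{eq:low}
\|E_j^+\|+\|\gamma E_j^+\|_{-1}+\|\lambda_j^+\|_{-1}\to0 .
\end{equation}
The test function $u_j^+-\kappa_j^{-1}u_j^-\in U_{h_j}$ is bounded in $\tn\cdot_{\kappa_j}$. Therefore $b_{\kappa_j}(u_j^+,u_j^-;u_j^+,-u_j^-)\to0$.

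We examine the terms of \eqref{eq:b} in this expression. The forms $p_{\kappa_j}-p_0$, $m_{\kappa_j}-m_0$ and $d_{\kappa_j}$ converge in norm to compact forms, so their contributions tend to zero. The terms of $m_0$ that contain $u_j^+$ tend to zero by \eqref{eq:low}. We have $c(u_j^+,u_j^+)\to0$ by \eqref{eq:k} and the compactness of $T_2$. Finally, $c(u_j^-,u_j^+)-c(u_j^+,u_j^-)$ is purely imaginary. Consequently,
\[
\re p_0(u_j^+,u_j^+)+\re m_0(u_j^-,u_j^-)\to0 .
\]
Thus $\|\curl E_j^+\|$, $\|\dv\lambda_j^+\|_{-1}$, $\|E_j^-\|$ and $\|\lambda_j^-\|_{-1}$ tend to zero. Recall that $\dv\lambda_j^-=0$. With \eqref{eq:low}, \eqref{eq:w1} and \eqref{eq:w2}, we arrive at
\[
1=\tn{u_j}_{\kappa_j}\le C\big(\|E_j^+\|_X+\|E_j^-\|+\|\lambda_j^+\|_Y+\|\lambda_j^-\|_Y\big)\to0,
\]
a contradiction.
\end{proof}

\section{Operator preconditioning}\label{sec:prec}

Let $\{\psi_l\}$ be the real edge basis of $X_h$. We label the interior edges by $\mathbf I$ and the boundary edges by $\mathbf B$. The traces of the boundary basis functions form a basis of $Y_h$. For a Hermitian positive definite matrix $\mathbf Q$, we write $|x|_{\mathbf Q}^2:=x^*\mathbf Qx$. Let $\bM$ be the Gram matrix of $\|\cdot\|_\kappa$ on $X_h$. The only ingredient of our method is a preconditioner for this sparse, positive definite matrix.

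\begin{assumption}\label{as:P}
The matrix $\bP$ is Hermitian and satisfies $C_P^{-1}\bM^{-1}\le\bP\le C_P\bM^{-1}$, with $C_P$ independent of the mesh and of $\kappa\in(0,\kappa_\#]$.
\end{assumption}

The choice $\bP=\bM^{-1}$ is admissible, and Proposition~\ref{prop:HX} gives a cheaper one.

Let $\BB_{\rm C}$ and $\mathbf l$ be the Galerkin matrix and load vector of \eqref{eq:costabel} on $U_h$. Let $\bR$ and $\mathbf g$ be those of \eqref{eq:res}, with trial space $U_h$ and test space $X_h$. The rectangular matrix $\bR$ is sparse. We propose the stabilized system
\begin{equation}\label{eq:sys}
\BB x=\mathbf b,\qquad\BB:=\BB_{\rm C}-i\,\bR^*\bP\bR,\qquad\mathbf b:=\mathbf l-i\,\bR^*\bP\mathbf g,
\end{equation}
and the block-diagonal preconditioner
\[
\PP:=\diag(\bP,\bP_{\mathbf{BB}}).
\]
Here $\bP_{\mathbf{BB}}$ is the principal submatrix of $\bP$ for the boundary edges. It is applied by padding a vector with zeros, applying $\bP$, and restricting. A product with $\PP\BB$ thus costs one product with $\BB_{\rm C}$, two sparse products, and three applications of $\bP$.

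The inverse of $(\bM^{-1})_{\mathbf{BB}}$ is the Schur complement $\bM_{\mathbf{BB}}-\bM_{\mathbf{BI}}\bM_{\mathbf{II}}^{-1}\bM_{\mathbf{IB}}$, which is the Gram matrix of $\zeta_h\mapsto\|\cE_h\zeta_h\|_\kappa$. By Lemma~\ref{lem:lift} and Assumption~\ref{as:P}, the coefficient vector $x$ of any $u_h\in U_h$ therefore satisfies
\begin{equation}\label{eq:equiv}
C^{-1}\tn{u_h}_\kappa\le|x|_{\PP^{-1}}\le C\tn{u_h}_\kappa .
\end{equation}
Dually, $|\cdot|_\PP$ and $|\cdot|_\bP$ are uniformly equivalent to the norms of $U_h'$ and $X_h'$.

By preconditioned GMRES, we mean the iteration that minimizes the norm $|r_n|_\PP$ of the residual $r_n=\mathbf b-\BB x_n$ over $x_0+\operatorname{span}\{(\PP\BB)^j\PP r_0\mid 0\le j<n\}$. It requires products with $\PP$, but not with $\PP^{-1}$. As in \cite{NLC}, $\cond$ denotes the ratio of the largest to the smallest eigenvalue modulus. We write $\cond_2(\mathbb A):=\|\mathbb A\|_2\|\mathbb A^{-1}\|_2$, which is an upper bound for $\cond(\mathbb A)$.

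\begin{lemma}\label{lem:gmres}
Let $\mathbb A$ be an invertible matrix with $\im x^*\mathbb Ax\le0$ for all $x$, and let $m:=\lceil18\cond_2(\mathbb A)\rceil$. Then there is a polynomial $q$ of degree at most $m$ with $q(0)=1$ and $\|q(\mathbb A)\|_2\le\frac12$.
\end{lemma}

\begin{proof}
Put $Z:=i\mathbb A/\|\mathbb A\|_2$ and $t:=6\cond_2(\mathbb A)$. Then $\|Z\|_2=1$ and $\|Z^{-1}\|_2=t/6$. Since $\re x^*Zx\ge0$, we also have $\|e^{-tZ}\|_2\le1$. The polynomial $f(z):=\sum_{j=0}^m(-tz)^j/(j+1)!$ satisfies $f(0)=1$ and
\[
tZf(Z)=I-e^{-tZ}+\sum_{j\ge m+2}\frac{(-tZ)^j}{j!} .
\]
For $j\ge m+2$, we have $j\ge3t$ and $j\ge20$. The first term of $\sum_{j\ge m+2}t^j/j!$ is thus at most $(e/3)^{20}<1/2$, and consecutive terms have ratio at most $1/3$. So this sum is below one, and $\|f(Z)\|_2\le3\|Z^{-1}\|_2/t=1/2$. Take $q(z):=f(iz/\|\mathbb A\|_2)$.
\end{proof}

We can now state the main result.

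\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:U} and \ref{as:P} hold. There are $h_\#>0$, $C>0$ and $m\in\mathbb N$ such that the following statements hold for all $\kappa\in(0,\kappa_\#]$ and $h<h_\#$.
\begin{enumerate}
\item[(i)] The matrix $\BB$ is invertible, and
\[
\cond(\PP\BB)\le\cond_2\big(\PP^{1/2}\BB\,\PP^{1/2}\big)\le C .
\]
\item[(ii)] For every right-hand side and initial guess, preconditioned GMRES satisfies
\[
|r_n|_\PP\le2^{-\lfloor n/m\rfloor}|r_0|_\PP .
\]
The same bound holds if it is restarted every $m$ steps.
\item[(iii)] Let $E$ solve \eqref{eq:scat}, and put $u=(E|_\Omega,\kappa^{-1}\gamma_N^0E)$. The solution $u_h\in U_h$ of \eqref{eq:sys} satisfies
\[
\tn{u-u_h}_\kappa\le C\inf_{v_h\in U_h}\tn{u-v_h}_\kappa .
\]
\end{enumerate}
For every $\delta>0$, statements (i)--(iii) also hold for the unstabilized system $\BB_{\rm C}x=\mathbf l$, for all $\kappa\in(0,\kappa_\#]$ with $\dist(\kappa,\Sigma)\ge\delta$. In that case $h_\#$, $C$ and $m$ depend also on $\delta$.
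\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cont} and \eqref{eq:equiv}, we have $|\BB_{\rm C}x|_\PP+|\bR x|_\bP\le C|x|_{\PP^{-1}}$. By duality, $|\bR^*\bP z|_\PP\le C|z|_\bP$. Hence
\begin{equation}\label{eq:upper}
|\BB x|_\PP\le C|x|_{\PP^{-1}} .
\end{equation}
The sign property in Lemma~\ref{lem:cont} gives
\begin{equation}\label{eq:diss}
|\bR x|_\bP^2\le-\im x^*\BB x\le|x|_{\PP^{-1}}|\BB x|_\PP .
\end{equation}
We now use Theorem~\ref{thm:stab}, the identity $\BB_{\rm C}x=\BB x+i\bR^*\bP\bR x$, and \eqref{eq:diss}, in this order:
\[
|x|_{\PP^{-1}}\le C\big(|\BB_{\rm C}x|_\PP+|\bR x|_\bP\big)\le C\big(|\BB x|_\PP+|\bR x|_\bP\big)\le C\Big(|\BB x|_\PP+|x|_{\PP^{-1}}^{1/2}|\BB x|_\PP^{1/2}\Big).
\]
Young's inequality yields
\begin{equation}\label{eq:lower}
|x|_{\PP^{-1}}\le C|\BB x|_\PP .
\end{equation}
By \eqref{eq:upper} and \eqref{eq:lower}, the matrix $\mathbb A:=\PP^{1/2}\BB\,\PP^{1/2}$ and its inverse are uniformly bounded. Since $\mathbb A$ is similar to $\PP\BB$, this proves (i).

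By \eqref{eq:diss}, Lemma~\ref{lem:gmres} applies to $\mathbb A$, with a degree bounded by some fixed $m$. The quantity $|r_n|_\PP$ is the minimum of $\|f(\mathbb A)\PP^{1/2}r_0\|_2$ over polynomials $f$ of degree at most $n$ with $f(0)=1$. Taking $f=q^{\lfloor n/m\rfloor}$, or $f=q$ in each restart cycle, proves (ii).

For (iii), let $v_h\in U_h$ have coefficient vector $x'$. Then
\[
\BB(x-x')=(\mathbf l-\BB_{\rm C}x')-i\bR^*\bP(\mathbf g-\bR x').
\]
By \eqref{eq:costabel} and \eqref{eq:res}, the two vectors in parentheses represent $\cB_\kappa(u-v_h,\cdot)$ and $\cR_\kappa(u-v_h,\cdot)$. Lemma~\ref{lem:cont} and \eqref{eq:lower} give $\tn{u_h-v_h}_\kappa\le C\tn{u-v_h}_\kappa$, and the triangle inequality finishes the proof.

For $\BB_{\rm C}$, the bound \eqref{eq:lower} is the second assertion of Theorem~\ref{thm:stab}, and the sign of the imaginary part comes from Lemma~\ref{lem:cont}. The rest of the argument is unchanged.
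\end{proof}

The reduction to boundary unknowns in \cite{NLC} inverts the interior FEM block, which is the source of the second resonance set there. The same penalty removes this set as well. Let $\BB_{\mathbf{II}}$ be the block of $\BB$ for the interior edges. When it is invertible, let $\BB_{\rm R}$ be its Schur complement in $\BB$. This matrix acts on the coefficients of $(\tau_h,\lambda_h)\in Y_h\times Y_h$. Without the penalty, it is the matrix of \cite{NLC}, up to the scaling in \eqref{eq:costabel}.

\begin{theorem}\label{thm:reduced}
Let Assumptions~\ref{as:U} and \ref{as:P} hold, and let $\kappa\in(0,\kappa_\#]$ and $h<h_\#$. Then $\BB_{\mathbf{II}}$ is invertible. Let $\mathbf Q$ be Hermitian positive definite, and suppose that the coefficient vector $z$ of every $\zeta_h\in Y_h$ satisfies
\begin{equation}\label{eq:Q}
C_Q^{-1}\|\zeta_h\|_{\kappa,\Gamma}\le|z|_{\mathbf Q^{-1}}\le C_Q\|\zeta_h\|_{\kappa,\Gamma}.
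\end{equation}
Then Theorem~\ref{thm:main}(i) and (ii) hold with $\BB_{\rm R}$ and $\diag(\mathbf Q,\mathbf Q)$ in place of $\BB$ and $\PP$, with constants depending also on $C_Q$. In particular, one may take $\mathbf Q=\bP_{\mathbf{BB}}$.
\end{theorem}

\begin{proof}
Let $x$ represent $u_h=(E_h,0)$ with $E_h\in X_{h,0}$. Then $\cB_\kappa(u_h,(W,\varphi))=a_\kappa(E_h,W)=\cR_\kappa(u_h,W)$. Theorem~\ref{thm:stab} and \eqref{eq:diss} give
\begin{equation}\label{eq:II}
\|E_h\|_\kappa^2\le C|\bR x|_\bP^2\le-C\im x^*\BB x .
\end{equation}
Thus $\BB_{\mathbf{II}}$ is uniformly coercive.

For a vector $y$ representing $(\tau_h,\lambda_h)$, put $|y|_\Gamma^2:=\|\tau_h\|_{\kappa,\Gamma}^2+\|\lambda_h\|_{\kappa,\Gamma}^2$. Let $x(y)$ be the extension of $y$ to the interior edges for which $(\BB x(y))_{\mathbf I}=0$. For any $y'$ and any extension $x'$ of $y'$, we have
\begin{equation}\label{eq:schur}
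y'^*\BB_{\rm R}y=x'^*\BB x(y),\qquad|y'|_\Gamma\le C|x'|_{\PP^{-1}} .
\end{equation}
Taking $x'=x(y)$ shows that $\im y^*\BB_{\rm R}y\le0$.

Let $x^0$ represent $(\cE_h\tau_h,\lambda_h)$. The vector $e:=x(y)-x^0$ is supported on the interior edges, so $e^*\BB e=-e^*\BB x^0$. By \eqref{eq:II}, \eqref{eq:upper} and Lemma~\ref{lem:lift}, it follows that $|x(y)|_{\PP^{-1}}\le C|y|_\Gamma$. Taking $x'=x(y')$ in \eqref{eq:schur} then gives $|y'^*\BB_{\rm R}y|\le C|y'|_\Gamma|y|_\Gamma$. Conversely, \eqref{eq:lower} and \eqref{eq:schur} yield
\[
|y|_\Gamma\le C|x(y)|_{\PP^{-1}}\le C\sup_{x'\ne0}\frac{|x'^*\BB x(y)|}{|x'|_{\PP^{-1}}}\le C\sup_{y'\ne0}\frac{|y'^*\BB_{\rm R}y|}{|y'|_\Gamma}.
\]
In view of \eqref{eq:Q}, these are the analogues of \eqref{eq:upper} and \eqref{eq:lower}, and we conclude as before. The choice $\mathbf Q=\bP_{\mathbf{BB}}$ satisfies \eqref{eq:Q} by \eqref{eq:equiv}.
\end{proof}

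\begin{remark}
Theorem~\ref{thm:reduced} also covers a Calder\'on-type preconditioner. Let $Z_h\subset Y$ be a space with $\dim Z_h=\dim Y_h$ for which $\px\cdot\cdot$ is uniformly inf-sup stable on $Y_h\times Z_h$. This is the property of the Buffa--Christiansen space used in \cite{NLC}. Let $\mathbf D$ be the matrix of this pairing in real bases. Let $\mathbf V$ be the Galerkin matrix on $Z_h$ of $-\px{V_i\zeta}{\overline\eta}$, where the wave number is the imaginary unit. By \eqref{eq:V}, $\mathbf V$ is the Gram matrix of $\|\cdot\|_Y$. For $\mathbf Q:=\mathbf D^{-1}\mathbf V\mathbf D^{-\top}$, we therefore have
\[
|z|_{\mathbf Q^{-1}}=\sup_{\eta_h\in Z_h\setminus\{0\}}\frac{|\px{\zeta_h}{\overline{\eta_h}}|}{\|\eta_h\|_Y},
\]
which is equivalent to $\|\zeta_h\|_Y$. Hence \eqref{eq:Q} holds uniformly on every compact subinterval of $(0,\kappa_\#]$, resonances included.
\end{remark}

We finish by verifying Assumption~\ref{as:P} for the preconditioner of \cite{HX}, augmented by one vector for each handle of $\Omega$. Let $\mathbf L$ be a Hermitian matrix that is uniformly spectrally equivalent to the inverse of the $H^1(\Omega)$ Gram matrix on $S_h$, and put $\mathbf L_3:=\diag(\mathbf L,\mathbf L,\mathbf L)$. Let $\mathbf G$ represent $\nabla:S_h\to X_h$, and let $\mathbf J$ represent the edge interpolation $I_h:S_h^3\to X_h$. Fix a basis $n_1,\dots,n_\nu$ of a complement of $\nabla H^1(\Omega)$ in $N$, and let the columns of $\mathbf C$ represent the fields $\Pi^cn_l$. If all meshes refine one coarse mesh, the $n_l$ can be taken to be coarse edge element fields, and then $\Pi^cn_l=n_l$.

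\begin{proposition}\label{prop:HX}
The matrix
\[
\bP:=(\diag\bM)^{-1}+\mathbf J\mathbf L_3\mathbf J^\top+\kappa^{-2}\big(\mathbf G\mathbf L\mathbf G^\top+\mathbf C\mathbf C^*\big)
\]
satisfies Assumption~\ref{as:P}.
\end{proposition}

\begin{proof}
We follow \cite{HX}. If $x$ represents $w_h\in X_h$, then $x^*\bP^{-1}x$ is uniformly equivalent to the minimum of
\[
\sum_l|c_l|^2\|\psi_l\|_\kappa^2+\|\Psi_h\|_{H^1}^2+\kappa^2\big(\|\phi_h\|_{H^1}^2+|\alpha|^2\big)
\]
over all decompositions $w_h=\sum_lc_l\psi_l+I_h\Psi_h+\nabla\phi_h+\sum_l\alpha_l\Pi^cn_l$. The supports of the $\psi_l$ have bounded overlap, and $\|I_h\Psi_h\|_X\le C\|\Psi_h\|_{H^1}$. So $\|w_h\|_\kappa^2$ is at most a constant times this minimum.

Conversely, by \cite[Lem.~3.5]{ABDG} there is $\Psi\in H^1(\Omega)^3$ with $\curl\Psi=\curl w_h$ and $\|\Psi\|_{H^1}\le C\|\curl w_h\|$. For a field of this kind, $I_h\Psi$ is defined, $\curl I_h\Psi=\curl w_h$, and $\|\mathsf h^{-1}(\Psi-I_h\Psi)\|\le C\|\Psi\|_{H^1}$, where $\mathsf h$ is the local mesh size \cite[Lem.~4.6]{H02}. The last bound also holds on $S_h^3$. Let $\Psi_h$ be the Scott--Zhang interpolant of $\Psi$, and put $\sum_lc_l\psi_l:=I_h(\Psi-\Psi_h)$. By scaling,
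\[
\sum_l|c_l|^2\|\psi_l\|_\kappa^2+\|\Psi_h\|_{H^1}^2\le C\|\mathsf h^{-1}I_h(\Psi-\Psi_h)\|^2+\|\Psi_h\|_{H^1}^2\le C\|\curl w_h\|^2 .
\]
The remainder $z_h:=w_h-I_h\Psi$ lies in $N_h$ and satisfies $\kappa\|z_h\|\le C\|w_h\|_\kappa$. Write $z_h=\nabla\phi+\sum_l\alpha_ln_l$ with $\|\nabla\phi\|+|\alpha|\le C\|z_h\|$, and apply $\Pi^c$. This gives $z_h=\nabla\phi_h+\sum_l\alpha_l\Pi^cn_l$, where $\phi_h\in S_h$ has mean zero and $\|\phi_h\|_{H^1}\le C\|z_h\|$. The minimum is therefore at most $C\|w_h\|_\kappa^2$.
\end{proof}

Suppose that $\mathbf L$ has linear cost, as multigrid does on uniformly refined meshes. Then Theorem~\ref{thm:main} reduces the residual by a factor $\epsilon\le\frac12$ using $O(\log(1/\epsilon))$ products with the BEM blocks and $O(\dim X_h\,\log(1/\epsilon))$ further operations, uniformly in $\kappa\in(0,\kappa_\#]$.

\begin{remark}
The weighted norm retains control of both fields in the static limit, because $\kappa^{-2}\|E\|_\kappa^2=\|E\|^2+\|\kappa^{-1}\curl E\|^2$ is equivalent to the electromagnetic energy. The penalty cannot be dropped at $\kappa\in\Sigma$. There, $\cB_\kappa$ has a nontrivial kernel \cite{SH}, and approximating a kernel element shows that the discrete inf-sup constant of $\BB_{\rm C}$ tends to zero with $h$.
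\end{remark}

\begin{remark}
The threshold $h_\#$ can be removed from Theorem~\ref{thm:main}(i) and (ii) by replacing $\PP\BB$ with $\PP\BB-ih^2I$. Indeed, \eqref{eq:upper} and \eqref{eq:diss} hold on every mesh, and \eqref{eq:diss} implies
\[
\|(\mathbb A-ih^2I)y\|_2^2\ge\|\mathbb Ay\|_2^2+h^4\|y\|_2^2 .
\]
The inverse of $\mathbb A-ih^2I$ is thus bounded by $\max(C,h_\#^{-2})$ on all meshes, and Lemma~\ref{lem:gmres} still applies. For $h<h_\#$, the shift changes $u_h$ by at most $Ch^2\tn{u_h}_\kappa$ in the norm $\tn\cdot_\kappa$.
\end{remark}

\section{Conclusions}\label{sec:concl}

A single imaginary penalty on the finite element residual removes both resonance sets that arise in preconditioning the Costabel coupling. Combined with frequency-weighted interior trace norms, it leads to a method whose condition number, GMRES convergence rate and quasi-optimality constant are uniform in the mesh size and in $\kappa\in(0,\kappa_\#]$. This holds on shape-regular meshes of Lipschitz polyhedra of any genus.

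The constants come from a compactness argument, so their dependence on $\kappa_\#$ and on the material contrast is not quantified. The analysis assumes exact matrix entries and exact arithmetic, and no numerical experiments are reported. Explicit high-frequency bounds and the effect of compressing the BEM blocks remain to be studied.

\end{document}
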